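# NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION: A SHARP THRESHOLD FOR EMPIRICAL BOUNDS ON ILL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical rules for choosing the length $J$ of a series instrumental variables estimator rely on an estimate of the sieve measure of ill-posedness. This paper determines when a sample of size $n$ contains that information. Let $\sigma_1\ge\dots\ge\sigma_J$ be the singular values of the population matrix that the just-identified series estimator inverts, and let $V=n^{-1}\sum_j\sigma_j^{-2}$. Suppose that the density of the regressor and instrument is bounded by $B>1$, the basis consists of cosines, and $J^3/n\to0$. Consider testing failure of identification within the first $J$ terms against the alternative that $V\le\lambda$ and $n\sigma_J^2\ge\mu_n$, where $\mu_n\to\infty$ and $\mu_n=o(J)$. A uniformly consistent test exists if $\lambda<1/B$, and none exists if $\lambda>1/B$. The test comes from a closed-form confidence bound with a finite-sample coverage guarantee that places no restriction on the singular values. The paper also proves a local version of the impossibility result and finds the minimax rate for estimating $1/\sigma_J$ over mildly and severely ill-posed classes.

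Key words: Ill-posed inverse problem, completeness, rank test, series estimation, minimax lower bound

JEL Classification: C12, C14, C26

## 1. INTRODUCTION

Consider the model

$$Y=g(X)+U,\qquad E(U\mid W)=0, \tag{1.1}$$

in which $X$ may be endogenous and $W$ is an instrument. A just-identified series estimator of $g$ with $J$ terms inverts the sample analog of a $J\times J$ matrix of cross moments of $X$ and $W$. Let $\sigma_1\ge\dots\ge\sigma_J$ denote the singular values of the population matrix. The number $\rho_J=1/\sigma_J$ measures ill-posedness. It is infinite if some combination of the first $J$ basis functions is not identified. This paper asks how large $J$ can be before the data cease to be informative about $\rho_J$.

The question arises in the empirical choice of $J$. Horowitz (2013) limits the range of admissible series lengths by means of the sample analog $\hat\rho_J$. He shows that its relative error is $O_p(\rho_JJ/n^{1/2})$, and he uses it to classify an Engel curve problem as severely ill-posed. Blundell, Chen, and Kristensen (2007) and Chen, Christensen, and Kankanala (2025) use similar statistics. Matrix concentration arguments of the kind in Chen and Christensen (2018) reduce the error bound to order $\rho_J(J\log J/n)^{1/2}$.

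These results leave two gaps. First, they justify $\hat\rho_J$ only if $\rho_J$ is already known not to be too large. Second, they do not say whether another statistic would be informative at larger $J$.

The same question arises in testing for identification. Canay, Santos, and Shaikh (2013) show that completeness cannot be tested. Freyberger (2017) shows that a restricted form of it can. If $J$ is fixed, the rank tests of Anderson (1951), Cragg and Donald (1993), and Kleibergen and Paap (2006) apply. As far as I know, the point at which testability ends as $J$ increases has not been located.

This paper shows that the answer is governed by

$$V=\frac1n\sum_{j=1}^J\frac1{\sigma_j^2}. \tag{1.2}$$

Suppose that the density of $(X,W)$ is at most $B$. There are three main findings.

1. A closed-form upper confidence bound for $\rho_J$ is valid in finite samples whatever the singular values may be. It is within a constant factor of $\rho_J$ if $\limsup BV<1$ and $n\sigma_J^2\to\infty$. For a uniformly bounded basis, these statements require only $J^2\log n/n\to0$ and a slowly increasing critical value.

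2. The constant $1/B$ is exact in the minimax sense when the basis consists of cosines and $J^3/n\to0$. If $V$ is allowed to exceed $1/B$ by a fixed amount, no test consistently rules out a failure of identification, although $n\sigma_J^2\to\infty$. A similar impossibility holds near every density that has uniform marginals and is bounded below by $b>0$, once $\liminf bV>1$.

3. If $V\to0$, the relative error of $\hat\rho_J$ is $O_p(V^{1/2})$. With the cosine basis, this is the minimax rate over mildly ill-posed classes of degree greater than one and over severely ill-posed classes.

Section 2 gives background and reviews related work. Section 3 presents the results, and Section 4 applies them to mildly and severely ill-posed models. Section 5 concludes. The appendix contains the proofs.

## 2. BACKGROUND

### 2.1 The Operator and the Series Estimator

Let $(X,W)$ have density $f$ on $[0,1]^2$, and define $(Ah)(w)=\int h(x)f(x,w)dx$. The function $g$ is identified in $L_2[0,1]$ if $A$ is one-to-one. Let $\{\psi_j\}$ be orthonormal in $L_2[0,1]$, and write $\psi=(\psi_1,\dots,\psi_J)'$. Define

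$$A_J=E[\psi(W)\psi(X)'],\qquad \hat A_J=n^{-1}\sum_{i=1}^n\psi(W_i)\psi(X_i)'.$$

The first-stage estimator of Horowitz (2013) has coefficient vector $\hat A_J^{-1}n^{-1}\sum_iY_i\psi(W_i)$. If $W$ is uniform and $U$ is homoskedastic, the leading term of its integrated variance is $V\cdot\mathrm{Var}(U)$. Thus, (1.2) is the factor by which the estimator magnifies the error variance.

### 2.2 The Measure of Ill-Posedness and the Testing Problem

Let $\sigma_j$ and $\hat\sigma_j$ be the singular values of $A_J$ and $\hat A_J$ in decreasing order. Put $\rho_J=1/\sigma_J$, $\hat\rho_J=1/\hat\sigma_J$, and $\hat V=n^{-1}\sum_j\hat\sigma_j^{-2}$.

Let $\Psi_J$ be the span of $\psi_1,\dots,\psi_J$. Horowitz (2013) defines ill-posedness as $\sup_{h\in\Psi_J}\|h\|/\|Ah\|$. That number is at most $\rho_J$, so an upper confidence bound for $\rho_J$ covers it too. The two definitions agree if $A$ maps $\Psi_J$ into itself. This is so for the densities used to prove the lower bounds in Theorem 3.4 and Corollary 4.1.

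For two sets of densities, define the minimax testing risk

$$\mathcal R_n(\mathcal H_0,\mathcal H_1)=\inf_T\Big[\sup_{f\in\mathcal H_0}E_fT+\sup_{f\in\mathcal H_1}E_f(1-T)\Big].$$

The infimum is over all tests based on $\{X_i,W_i\}$, including tests that use more than $J$ functions of the instrument. Observing $Y$ does not affect the lower bounds, because (1.1) permits $Y$ to be independent of $(X,W)$.

### 2.3 Related Work in Mathematics and Statistics

Hall and Horowitz (2005) and Chen and Reiss (2011) find optimal rates for estimating $g$ at a given degree of ill-posedness. They do not treat ill-posedness itself as the estimand.

The location of the threshold is suggested by random matrix theory. Conditions of the same form determine whether an outlying eigenvalue separates from the rest of the spectrum of a noisy matrix. See Biane (1997); Baik, Ben Arous, and Péché (2005); Capitaine (2014); and Bordenave and Capitaine (2016). Those results describe particular statistics and do not exclude better tests.

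Onatski, Moreira, and Hallin (2013) and Perry, Wein, Bandeira, and Moitra (2018) prove detection limits for all tests when a low-rank signal is added to pure noise. Here, both hypotheses contain a signal of growing rank with an arbitrary spectrum and unknown singular vectors. Lemma 3 provides an information bound for that setting.

Several tools are borrowed. The proof of Lemma 3 uses the first-moment case of the eigenvector flow of Bourgade and Yau (2017). It also uses the method of Nash (1958), which Erdős and Yau (2015) applied to eigenvalue dynamics. Lemma 2 is a discrete, matrix-valued version of the random characteristics of von Soosten and Warzel (2019). Brailovskaya and van Handel (2024) give related spectral bounds with errors that grow with the dimension. Lemma 4 corrects a signed kernel, an idea used by Lou, Bresler, and Pananjady (2024). The comparison of density and Gaussian experiments follows the tradition of Nussbaum (1996).

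## 3. MAIN RESULTS

### 3.1 Description of the Method

For a critical value $t\ge1$, define

$$\underline\sigma_J=\Big[\hat\sigma_J\big\{1-(\hat V/t)^{1/2}\big\}-t\,n^{-1/2}\Big]_+ , \tag{3.1}$$

with $\underline\sigma_J=0$ if $\hat A_J$ is singular. The upper confidence bound for $\rho_J$ is $1/\underline\sigma_J$. Failure of identification within $\Psi_J$ is rejected if $\underline\sigma_J>0$.

The following heuristic explains the threshold. Add the sampling errors of the observations to $A_J$ one at a time. Let $V(u)$ be the value of (1.2) after a fraction $u$ of them have been added. In the least favorable case, $V'(u)\approx BV(u)^2$. The solution $V/(1-BVu)$ stays finite on $[0,1]$ exactly when $BV<1$.

Beyond that point, sampling error spreads the singular values down to zero. A zero singular value of $A_J$ is then mixed with many others. The main technical task is to show that this mixing defeats every test.

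### 3.2 Formal Results

The density $f$ and the integer $J$ may depend on $n$. Define $\zeta=\sup_x|\psi(x)|^2$.

**Assumption 1:** The data are an independent random sample from a density $f\le B$, where $B$ is a constant.

**Assumption 2:** $\zeta^2\log n/n\to0$.

**Assumption 3:** $\psi_1=1$, $\psi_j(x)=2^{1/2}\cos[(j-1)\pi x]$ for $j\ge2$, and $J^3/n\to0$.

Assumption 3 is needed only for the lower bounds. It implies Assumption 2 because $\zeta\le2J$. No smoothness, link, or diagonality condition is imposed on $A$.

**Theorem 3.1:** Let Assumption 1 hold. There is a universal constant $C$ such that, whenever $t\ge1$ and $128\zeta^2t\le n$,

$$P(\underline\sigma_J>\sigma_J)\le CBt^{-1/2}. \qquad\blacksquare$$

**Theorem 3.2:** Let Assumptions 1 and 2 hold.

(i) Suppose that $\limsup BV\le\kappa<1$ and $n\sigma_J^2\to\infty$. Then $\hat V=O_p(V)$, and

$$\hat\sigma_J/\sigma_J\ge(1-\kappa^{1/2})^2-o_p(1).$$

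The same inequality holds for $\underline\sigma_J/\sigma_J$ if $t\to\infty$ and $t=o(n^{1/2}\sigma_J)$.

(ii) If $V\to0$, then $\hat\rho_J/\rho_J=1+O_p(V^{1/2})$. ■

The next theorem shows which values of the smallest singular value cannot be ruled out. For $0\le x<\sigma_J$, define

$$\varphi(x)=\frac1{2n}\sum_{j=1}^J\Big[\frac1{(\sigma_j-x)^2}+\frac1{(\sigma_j+x)^2}\Big].$$

This function is increasing, and $\varphi(0)=V$.

Given $f$ and $\delta>0$, let $\mathcal N(x)$ be the set of densities with uniform marginals that have three properties. They are uniformly within $\delta$ of $f$. They have the same Fourier coefficients as $f$ outside the leading $J\times J$ block. Their leading block has singular values $\sigma_1,\dots,\sigma_{J-1},x$.

**Theorem 3.3:** Let Assumption 3 hold. Let $f$ have uniform marginals and satisfy $f\ge b$ for a constant $b>0$. Suppose that $0\le x_n<\sigma_J$, $Jx_n\to0$, and $\liminf b\varphi(x_n)>1$. Then for every $\delta>0$,

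$$\liminf_{n\to\infty}\mathcal R_n[\mathcal N(x_n),\mathcal N(\sigma_J)]>0.$$

If $\varphi(x_n)\to\infty$, this risk converges to 1. ■

Setting $x_n=0$ shows that $\rho_J=\infty$ cannot be rejected consistently when $\liminf bV>1$. This is so even for an analyst who knows the other $J-1$ singular values exactly and knows $f$ to within $\delta$.

The main result identifies the exact threshold. Fix $B>1$ and $\lambda>0$, and define

$$\mathcal H_0=\{f\le B:\ Ah=0\text{ for some nonzero }h\in\Psi_J\},$$

$$\mathcal H_1=\{f\le B:\ V\le\lambda,\ n\sigma_J^2\ge\mu_n\}.$$

**Theorem 3.4:** Let Assumption 3 hold, $\mu_n\to\infty$, and $\mu_n=o(J)$.

(i) If $\lambda<1/B$, then $\mathcal R_n(\mathcal H_0,\mathcal H_1)\to0$. This is achieved by rejecting when $\underline\sigma_J>0$, with $t=\min(\mu_n^{1/4},\log n)$.

(ii) If $\lambda>1/B$, then $\liminf\mathcal R_n(\mathcal H_0,\mathcal H_1)>0$. ■

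With $J$ fixed, divergence of the concentration parameter $n\sigma_J^2$ is enough for a consistent rank test. With $J$ increasing, the reciprocals of all $J$ concentration parameters matter through their sum.

### 3.3 Choosing the Largest Series Length

The bound can be used with a data-dependent $J$. Set $t=(\log n)^3$, and compute (3.1) for every power of two $J$ such that $128\zeta^2t\le n$. There are $O(\log n)$ such values. By Theorem 3.1, all of the bounds hold simultaneously with probability $1-O[(\log n)^{-1/2}]$, uniformly over $f\le B$.

Let $\hat J$ be the largest of these values for which $\underline\sigma_J>0$. Except on an event of vanishing probability, no nonzero element of $\Psi_{\hat J}$ is in the null space of $A$, and $\rho_{\hat J}\le1/\underline\sigma_{\hat J}$.

## 4. MILDLY AND SEVERELY ILL-POSED MODELS

This section uses the cosine basis. In the mildly ill-posed case, let $\gamma_j=j^{-r}$ with $r>1$, and put $\bar V=J^{2r+1}/n$. In the severely ill-posed case, let $\gamma_j=e^{-\beta j}$ with $\beta>0$, and put $\bar V=e^{2\beta J}/n$.

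Fix $0<c_1<c_2$ with $2c_2\sum_{j\ge2}\gamma_j<\min(1,B-1)$. Let $\mathcal C$ be the class of densities $f\le B$ for which $c_1\gamma_j\le\sigma_j\le c_2\gamma_j$ when $2\le j\le J$. On this class, $V\asymp\bar V$.

**Corollary 4.1:** Let $J\to\infty$.

(i) If $\bar V\to0$, then $\hat\rho_J/\rho_J-1=O_p(\bar V^{1/2})$ uniformly over $\mathcal C$.

(ii) There is a $c>0$ such that every estimator $\tilde\rho$ satisfies

$$\liminf_{n\to\infty}\sup_{f\in\mathcal C}P_f\big[|\tilde\rho/\rho_J-1|\ge c\min(1,\bar V^{1/2})\big]>0.\qquad\blacksquare$$

Thus, uniformly ratio-consistent estimation of $\rho_J$ is possible if and only if $\bar V\to0$. The optimal relative error is then of order $\rho_J(J/n)^{1/2}$ in the mild case and $\rho_J/n^{1/2}$ in the severe case.

For an example, let $f(x,w)=1+c\sum_{j\ge2}j^{-r}\psi_j(x)\psi_j(w)$ with $r>1$ and $0<b\le f\le B$. Define

$$J^*=[(2r+1)c^2n]^{1/(2r+1)},$$

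and suppose that $J/J^*\to\theta\in(0,\infty)$. Then $V\to\theta^{2r+1}$. Identification within $\Psi_J$ can be verified consistently if $\theta<B^{-1/(2r+1)}$. It cannot be, in the sense of Theorem 3.3, if $\theta>b^{-1/(2r+1)}$.

By Theorem 3.2, the rule of Section 3.3 reaches at least a constant multiple of $J^*$ with probability approaching 1. The cutoff of Horowitz (2013), which was designed to support an oracle inequality, has the smaller order $n^{1/(2r+3.5)}$.

## 5. CONCLUSIONS

The variance factor $V$ determines whether ill-posedness can be bounded from data. Under the conditions of Theorem 3.4, the minimax threshold over densities bounded by $B$ is $V=1/B$, and a closed-form statistic attains it.

Several questions remain. The boundary case $\lambda=1/B$ is not treated. At an individual density, the threshold is located only between $1/\sup f$ and $1/\inf f$. The lower bounds are proved for the cosine basis, and the alternatives are described by the square matrix $A_J$ rather than by a rectangular one. Finally, the constant in Theorem 3.1 has not been optimized, and calibration of $t$ in small samples is not studied here.

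## APPENDIX

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C>0$ may change from line to line. For a square matrix $M$, define

$$H(M)=\begin{pmatrix}0&M\\M'&0\end{pmatrix}.$$

Its eigenvalues are the singular values of $M$ and their negatives. The blocks of a matrix $G$ of this size are $G_{11},G_{12},G_{21},G_{22}$. For a vector $s$ and complex $\omega$, define

$$\Phi_s(\omega)=\tfrac12\sum_j\big(|s_j-\omega|^{-2}+|s_j+\omega|^{-2}\big).$$

### A.1 The Upper Bounds

In this subsection, $s_j=n^{1/2}\sigma_j$ and $\hat s_j=n^{1/2}\hat\sigma_j$. Put $a=\psi(X)$, $d=\psi(W)$, $\xi_0=H(da')$, and $\xi=\xi_0-E\xi_0$. Define $\mathcal S[G]=E(\xi G\xi)$.

**Lemma 1:** Let Assumption 1 hold. Let $M$ and $G$ be nonrandom, with $G$ symmetric. Then:

(i) $\|A_J\|^2\le B$, $E(d'Ma)^2\le B\|M\|_F^2$, and $E(\operatorname{tr}G\xi)^2\le2B\|G\|_F^2$.

(ii) $\|\mathcal S[G^2]\|\le2B\operatorname{tr}G^2$.

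(iii) $E\|G\xi G\|_F^2\le E\|G\xi_0G\|_F^2\le\frac B2(\operatorname{tr}G^2)^2+B\operatorname{tr}G^4$.

(iv) If $G_{11}$ and $G_{22}$ are positive semidefinite, then $\|\mathcal S[G]\|\le B\max_l\operatorname{tr}G_{ll}+2B\|G\|_F$.

**Proof:** The mean of a nonnegative function of $(X,W)$ is at most $B$ times its Lebesgue integral. Centering does not increase second moments. These facts, orthonormality, and $\int f^2\le B$ give (i).

Let $\bar d=(d',0)'$ and $\bar a=(0,a')'$, so that $\xi_0=\bar d\bar a'+\bar a\bar d'$. For any vector $z$,

$$|G\xi_0z|^2\le2(\bar a'z)^2|G\bar d|^2+2(\bar d'z)^2|G\bar a|^2.$$

Also,

$$\|G\xi_0G\|_F^2=2|G\bar d|^2|G\bar a|^2+2(\bar d'G^2\bar a)^2.$$

The integrals of $|G\bar d|^2$ and $|G\bar a|^2$ sum to $\operatorname{tr}G^2$. Integrating the two displays gives (ii) and (iii).

Finally,

$$\xi_0G\xi_0=(a'G_{22}a)\bar d\bar d'+(d'G_{11}d)\bar a\bar a'+(d'G_{12}a)\xi_0.$$

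The mean of the first two terms is block diagonal, with norm at most $B\max_l\operatorname{tr}G_{ll}$. The mean of the third has norm at most $B\|G\|_F$ by (i) and the Cauchy-Schwarz inequality. Centering subtracts $H(A_J)GH(A_J)$, whose norm is at most $B\|G\|$. Q.E.D.

**Proof of Theorem 3.1:** Put $y=s_J+t$. For a matrix $M$, let $N(M)=\|(H(M)-yI)^{-1}\|_F$ if all singular values of $M$ exceed $y$, and let $N(M)=\infty$ otherwise. Define

$$\chi(M)=\min\{1,[2-N(M)/(2t)^{1/2}]_+\}.$$

Now let $M=n^{1/2}\hat A_J$. If $\underline\sigma_J>\sigma_J$, then $\hat s_J>y$ and

$$\sum_j(\hat s_j-y)^{-2}\le\hat V/(1-y/\hat s_J)^2\le t.$$

Hence $\chi(M)=1$, and it suffices to bound $E\chi(M)$.

Let $M_0=M-n^{-1/2}d_1a_1'$, and let $E_1$ denote expectation over the first observation only. We have $\|M-M_0\|\le\zeta n^{-1/2}\le(128t)^{-1/2}$. A Neumann expansion shows that $\chi(M)=\chi(M_0)=0$ outside the event $\mathcal E=\{N(M_0)\le(32t)^{1/2}\}$. This event does not involve the first observation.

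On $\mathcal E$, put $R=(H(M_0)-yI)^{-1}$. Then $\|R\|\|M-M_0\|\le1/2$, so

$$|N(M)-N(M_0)|\le2n^{-1/2}\|RH(d_1a_1')R\|_F.$$

Lemma 1(iii) gives

$$E_1[\chi(M)-\chi(M_0)]^2\le CBt/n. \tag{A.1}$$

On $\mathcal E$, we also have $\|M_0^{-1}\|\le1/y$ and $\|M_0^{-1}\|_F^2\le32t$. Thus $\theta=n^{-1/2}a_1'M_0^{-1}d_1$ satisfies $|\theta|\le1/2$ and $E_1\theta^2\le32Bt/n$.

Choose a unit vector $v$ with $|A_Jv|=\sigma_J$. Put $\Gamma=(v'M_0^{-1}d_1)(a_1'v)$. On $\mathcal E$,

$$|E_1\Gamma|\le\sigma_J/y,\qquad E_1\Gamma^2\le B/y^2.$$

If $M$ is invertible, then $1=v'M^{-1}Mv=n^{-1/2}\sum_i(v'M^{-1}d_i)(a_i'v)$. Exchangeability and the Sherman-Morrison formula give

$$E\chi(M)=n^{1/2}E\Big[1_{\mathcal E}\frac{\chi(M)}{1+\theta}\Gamma\Big]\le\frac{s_J}yE\chi(M_0)+\frac{CBt^{1/2}}y.$$

The inequality follows by replacing $\chi(M)/(1+\theta)$ with $\chi(M_0)$ and applying the Cauchy-Schwarz inequality to the difference.

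By (A.1) and $s_J\le(Bn)^{1/2}$, we have $s_JE\chi(M_0)\le s_JE\chi(M)+CBt^{1/2}$. Therefore, $(y-s_J)E\chi(M)\le CBt^{1/2}$. Q.E.D.

The next proof uses the matrix Freedman inequality (Tropp 2011, Theorem 1.2). Let $Y_i$ be a symmetric $p\times p$ martingale with $Y_0=0$. Suppose that its increments have norm at most $R$ and its predictable quadratic variation has norm at most $\tau^2$. Then

$$P\big(\max_i\|Y_i\|\ge u\big)\le2p\exp[-u^2/(2\tau^2+2Ru/3)].$$

**Lemma 2:** Let Assumptions 1 and 2 hold. Suppose that $y\to\infty$, $s_J-y\to\infty$, and $\limsup B\Phi_s(y)<1$. Put $m=\sum_jy/(s_j^2-y^2)$. Let $h\to\infty$ with $h=o(y)$. Then

$$P(\hat s_J>y-Bm-2Bh)\to1,\qquad \hat V=O_p[\Phi_s(y)].$$

**Proof:** Put $y_0=y-Bm-2Bh$. Because $m\le y\Phi_s(y)$, we have $y_0\ge cy$ for large $n$.

Let $N_i=n^{-1/2}\xi_i$, so that $\|N_i\|\le\nu\equiv2\zeta n^{-1/2}$. Define

$$G_0=[H(n^{1/2}A_J)-yI]^{-1},\qquad G_i=G_{i-1}-G_{i-1}N_iG_{i-1},$$

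$$Z_i=H(n^{1/2}A_J)+N_1+\dots+N_i-G_i^{-1}.$$

Then $Z_0=yI$, $\operatorname{tr}G_0^2=2\Phi_s(y)$, and $\operatorname{tr}G_0^4\to0$. Each diagonal block of $G_0$ has trace $m$.

Choose $\kappa'$ with $\limsup B\Phi_s(y)<\kappa'<1$, and put $L=2\kappa'/[B(1-\kappa')]$. Stop the recursion at the first $i$ for which one of the following fails:

$$\operatorname{tr}G_i^2\le L,\qquad\max_l\operatorname{tr}(G_i)_{ll}\le m+h,\qquad\|Z_i-yI\|\le Bm+2Bh. \tag{A.2}$$

We show that (A.2) holds up to and including the stopping time with probability approaching 1, so the recursion is not stopped. Write $G=G_{i-1}$, $N=N_i$, and $D=GNG$. Let $E_*$ denote expectation given the past.

*Signs.* For large $n$, $\|G\|\|N\|\le1/2$. Thus $G_i=G(G^{-1}-N)G$ has $J$ positive and $J$ negative eigenvalues, as $G_0$ does. Under (A.2), $Z_i$ is positive definite, so both diagonal blocks of $G_i^{-1}$ are negative definite. Additivity of inertia implies that their Schur complements are positive definite. Hence both diagonal blocks of $G_i$ are positive definite, and Lemma 1(iv) applies.

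*Block traces.* These are martingales. By Lemma 1(i), their increments have conditional variance at most $C/n$. Their maximal deviation from $m$ is therefore $O_p(1)$.

*The matrix $Z_i$.* Direct calculation gives $Z_{i-1}-Z_i=T_i\equiv N\tilde GN$, where $\tilde G=(G^{-1}-N)^{-1}$. The identities

$$\tilde G=(I-GN)^{-1}G=G+G(N+N\tilde GN)G$$

imply $\tilde G^2\preceq4G^2$ and $\pm(\tilde G-G)\preceq2\nu G^2$. By Lemma 1(ii) and (iv),

$$\|E_*T_i\|\le[B(m+h)+C]/n,\qquad\|E_*T_i^2\|\le C\nu^2/n,\qquad\|T_i\|\le C\nu^2.$$

We have $\nu^2\log n\to0$ and $J\le\zeta\le n$. Freedman's inequality gives

$$\max_i\|Z_i-yI\|\le B(m+h)+C+o_p(1).$$

*The fourth power.* In the expansion of $\operatorname{tr}(G-D)^4$, the term linear in $D$ has conditional mean zero. Because $\|D^2\|_F\le\|GD\|_F/2$, each term of higher order is bounded by a multiple of $\|GD\|_F^2$. Moreover,

$$E_*\|GD\|_F^2=n^{-1}\operatorname{tr}(G^4\mathcal S[G^2])\le Cn^{-1}\operatorname{tr}G^4.$$

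Thus $(1+C/n)^{-i}\operatorname{tr}G_i^4$ is a supermartingale. It follows that $\max_iE\operatorname{tr}G_i^4\to0$ and $\max_i\operatorname{tr}G_i^4=o_p(1)$.

*The second power.* Let $q_i=\operatorname{tr}G_i^2$. Then $q_i-q_{i-1}=-2\operatorname{tr}(G^3N)+\|D\|_F^2$. Since $\|D\|_F\le C\nu$, the conditional variance of this increment is at most $C(\operatorname{tr}G^4+\nu^2)/n$. Doob's inequality and Lemma 1(iii) give, uniformly in $i$,

$$q_i\le q_0+o_p(1)+\frac B{2n}\sum_{l<i}q_l^2.$$

The increasing function $u(t)=2\kappa'/[B(1-\kappa't)]$ solves $u'=Bu^2/2$. By induction, $q_i\le u(i/n)\le L$ with probability approaching 1. This completes the verification of (A.2). In addition, $E_*q_i\le(1+C/n)q_{i-1}$, so $q_n=O_p(q_0)$.

Now let $\hat H=H(n^{1/2}\hat A_J)=G_n^{-1}+Z_n$. Under (A.2), $\hat H-y_0I\succeq G_n^{-1}$, and the right-hand side has $J$ positive eigenvalues. Therefore, $\hat s_J>y_0$. Finally, $\hat H^{-1}=G_n-\hat H^{-1}Z_nG_n$ and $\|Z_n\|\le2y$. Hence $2\hat V\le(1+2y/y_0)^2q_n$. Q.E.D.

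**Proof of Theorem 3.2:** If $y=\theta s_J$ with $0<\theta<1$, then

$$\Phi_s(y)\le V/(1-\theta)^2,\qquad m\le yV/(1-\theta).$$

For (i), fix $\theta<1-\kappa^{1/2}$. Lemma 2 gives $\hat V=O_p(V)$ and

$$\hat s_J/s_J\ge\theta[1-\kappa/(1-\theta)]-o_p(1).$$

Let $\theta$ increase to $1-\kappa^{1/2}$. The statement about $\underline\sigma_J$ then follows from (3.1).

For (ii), note that $1/s_J\le V^{1/2}$. Take any $h\to\infty$ with $hV^{1/2}\to0$, and set $\theta=1-hV^{1/2}$. Lemma 2 gives $\hat s_J/s_J\ge1-ChV^{1/2}$ with probability approaching 1. Because $h$ may diverge arbitrarily slowly, $(1-\hat s_J/s_J)_+=O_p(V^{1/2})$.

For each fixed $t$ and all large $n$, Theorem 3.1 gives $\hat s_J[1-(\hat V/t)^{1/2}]\le s_J+t$ with probability at least $1-CBt^{-1/2}$. Since $\hat V=O_p(V)$, this proves $(\hat s_J/s_J-1)_+=O_p(V^{1/2})$. Q.E.D.

### A.2 An Information Bound for Gaussian Matrices

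**Lemma 3:** Let $s_1\ge\dots\ge s_k>y\ge0$ and $\Phi_s(y)\ge1+\varepsilon$, where $0<\varepsilon\le1$. Let $P_\theta$ be the distribution of

$$O_1\operatorname{diag}(s_1,\dots,s_{k-1},\theta)O_2'+\Gamma.$$

Here $O_1$ and $O_2$ are Haar orthogonal matrices, $\Gamma$ has independent $N(0,1)$ entries, and the three are independent. Then the Kullback-Leibler divergence satisfies

$$KL(P_y,P_{s_k})\le C/\Phi_s(y),$$

where $C$ depends only on $\varepsilon$.

**Proof:** All constants in this proof depend only on $\varepsilon$.

*Step 1: A neighborhood on which $\Phi$ exceeds one.* Put $\ell=s_k-y$. Convexity gives $KL\le\ell^2/2$, so we may assume that $\ell^2\Phi_s(y)\ge4/\varepsilon$. Let $\Phi^-$ be $\Phi_s$ with its $k$th term removed. That term is at most $\ell^{-2}$ at $y$. Therefore,

$$\Phi^-(y)\ge\Phi_s(y)(1+\varepsilon/2)/(1+\varepsilon).$$

Suppose that $\theta\in[y,s_k]$ and $|\omega-\theta|\le\gamma\ell$. Each term of $\Phi^-(\omega)$ is at least $(1+4\gamma)^{-2}$ times the corresponding term of $\Phi^-(y)$. There are two cases.

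- If $s_j-\theta\ge\ell/4$, then $|s_j\pm\omega|\le(1+4\gamma)(s_j\pm\theta)$, and the term increases from $y$ to $\theta$.
- Otherwise, $|s_j-\omega|\le(1+4\gamma)\ell/4$, whereas the term at $y$ is at most $\ell^{-2}$.

Define $t_0=(1+\varepsilon/4)^{-1}$ and $t_1=(1+t_0)/2$. Choose $\gamma$ so that $(1+4\gamma)^2=t_0\Phi^-(y)$, and put $v=\gamma\ell$. Then

$$v^2\ge c\ell^2\Phi_s(y),\qquad\Phi^-(\omega)\ge1/t_0\ \text{ if }\min_\pm|\omega\pm\theta|\le v. \tag{A.3}$$

*Step 2: Reduction to a velocity bound.* Fix $\theta\in[y,s_k]$. Let $M_t=\operatorname{diag}(s_1,\dots,s_{k-1},\theta)+\mathcal B_t$, where $\mathcal B$ is a standard matrix Brownian motion. Write $M_t=\sum_{i=1}^kx_il_ir_i'$, where the $x_i$ are the singular values, except that $x_k$ carries the sign of $\det M_t$. Put $x_{-i}=-x_i$. Sums below run over all $2k$ indices unless stated otherwise.

Matrices with a repeated singular value form an algebraic set of codimension two. Almost surely, $M_t$ avoids this set for all $t>0$. Off this set, the $x_i$ are smooth functions of the matrix. For $i>0$, define

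$$w_i=\partial x_i/\partial M_{kk}=l_{ik}r_{ik},\qquad\pi_i=(l_{ik}^2+r_{ik}^2)/2.$$

Set $w_{-i}=-w_i$ and $\pi_{-i}=\pi_i$. Then $|w_i|\le\pi_i$ and $\sum_i\pi_i=2$. Steps 3-5 prove that

$$E\big|E[w(t_1)\mid x(t_1)]\big|^2\le C/v^2. \tag{A.4}$$

To see that this suffices, let $\nu_\theta$ be the law of $x(t_1)$. For smooth, compactly supported $F$, we have $\partial_\theta EF(x)=E[\nabla F(x)'w]$. Thus $\nu_\theta$ solves the continuity equation with velocity $E[w\mid x]$. The quadratic Wasserstein distance along such a curve is at most the integral of the $L_2$ norm of its velocity (Ambrosio, Gigli, and Savaré 2008, Theorem 8.3.1). Hence $W_2^2(\nu_y,\nu_{s_k})\le C\ell^2/v^2$.

A draw from $P_\theta$ is obtained by drawing $x$ from $\nu_\theta$, adding independent $N(0,1-t_1)$ entries to $\operatorname{diag}(x_1,\dots,x_k)$, and applying independent Haar rotations. By convexity and data processing,

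$$KL(P_y,P_{s_k})\le\frac{W_2^2(\nu_y,\nu_{s_k})}{2(1-t_1)}\le\frac{C\ell^2}{v^2}.$$

The lemma then follows from (A.3).

*Step 3: The evolution of the velocity.* For $i>0$, the gradients $\nabla x_i=l_ir_i'$ are orthonormal. Second-order perturbation of the eigenvalues of $H(M)$ gives the Laplacian formula

$$\tfrac12\nabla^2x_i=\tfrac12\sum_{j\ne\pm i}(x_i-x_j)^{-1}.$$

Thus $x$ solves a stochastic differential equation with this drift, driven by a standard $k$-dimensional Brownian motion $\beta$ (see also Bru 1989). Differentiate the Laplacian formula with respect to $M_{kk}$ and apply Itô's formula to obtain

$$dw_i=\tfrac12\sum_{j\ne\pm i}\frac{w_j-w_i}{(x_i-x_j)^2}dt+\langle\nabla w_i,d\mathcal B\rangle.$$

Write $\partial=\partial/\partial M_{kk}$. For $i,j>0$,

$$\langle\nabla w_i,\nabla x_j\rangle=(l_j'\partial l_i)(r_j'r_i)+(l_j'l_i)(r_j'\partial r_i)=0.$$

The martingale part of $w$ is therefore orthogonal to $\beta$.

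Let $\mathcal X$ be generated by $x(t_0)$ and the increments of $\beta$ after $t_0$. The drift is locally Lipschitz, so the path of $x$ after $t_0$ is $\mathcal X$-measurable. Stop when a denominator in the drift first becomes small. By martingale representation, the stopped martingale part of $w$ has conditional mean zero given $\mathcal X$. Removing the stopping shows that $\delta_i(t)=E[w_i(t)\mid\mathcal X]$ satisfies

$$\dot\delta_i=\tfrac12\sum_{j\ne\pm i}\frac{\delta_j-\delta_i}{(x_i-x_j)^2},\qquad t\ge t_0. \tag{A.5}$$

*Step 4: A resolvent estimate.* Fix $t\in[t_0,t_1]$, and let $K(u)=2/(u^2+4)$. Define

$$\Pi(u)=\sum_i\pi_iK(x_i-u),\qquad R(u)=\sum_iK(x_i-u).$$

We show that there are random variables $\Theta(u)\ge0$ such that

$$\Pi(u)\le Cv^{-2}[R(u)+\Theta(u)],\qquad\|\Theta(u)\|_{L_4}\le C,\qquad\sum_{u\in\mathbb Z}\|\Pi(u)\|_{L_2}\le C. \tag{A.6}$$

Let $M^-$ be $M_t$ without its last row and column. For $z=u+2\mathrm i$, put

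$$G=[H(M^-)-z]^{-1},\quad m=\tfrac12\operatorname{tr}G,\quad\omega=z+tEm,\quad G^0=[H(EM^-)-\omega]^{-1}.$$

Both diagonal blocks of $G$ have trace $m$. Also, $\|G\|\le1/2$ and $\|G\|_F^2=\operatorname{Im}m$. It follows that $tE\|G\|_F^2\le\operatorname{Im}\omega$. In addition, $\|G^0\|\le1/\operatorname{Im}\omega$.

Let $G^{\rm off}$ be $G$ with its diagonal blocks set to zero. Gaussian integration by parts in $E[(H(M^-)-z)G]=I$ gives

$$[H(EM^-)-\omega]EG=I+tE[(m-Em)G]+tE[G^{\rm off}G].$$

Consequently,

$$Em-\tfrac12\operatorname{tr}G^0=\tfrac t2E[(m-Em)\operatorname{tr}(G^0G)]+\tfrac t2E\operatorname{tr}(G^0G^{\rm off}G).$$

The last term has modulus at most $1/2$. For a nonrandom matrix $Q$, the Gaussian Poincaré inequality gives

$$\mathrm{Var}(\operatorname{tr}QG)\le2tE\|GQG\|_F^2\le\tfrac12\|Q\|^2\operatorname{Im}\omega.$$

The covariance term therefore has modulus at most $1/8$. Since $\frac12\operatorname{Im}\operatorname{tr}G^0=\Phi^-(\omega)\operatorname{Im}\omega$, we obtain

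$$\operatorname{Im}\omega\ge2+t\,\Phi^-(\omega)\operatorname{Im}\omega-5/8.$$

Thus $\Phi^-(\omega)<1/t_0$. By (A.3),

$$\Delta\equiv\min_\pm|\omega\pm\theta|\ge\max(v,\operatorname{Im}\omega).$$

Now let $\mathsf g$ be the $2\times2$ block of $[H(M_t)-z]^{-1}$ at the two deleted indices. Then $\Pi(u)=\operatorname{tr}\operatorname{Im}\mathsf g\le1$. The Schur complement formula gives

$$\mathsf g^{-1}=H(\theta+\mathcal B_{t,kk})-z-F.$$

The entries of $F$ are quadratic and bilinear forms of $G$ in the deleted row and column. These are centered Gaussian vectors independent of $G$, and $E(F\mid G)=tmI$. For each fixed $p$, the conditional $L_p$ norm of $F-tmI$ is at most $C\|G\|_F$.

The variable $\|G\|_F$ is a 1-Lipschitz function of the entries of $M^-$. Gaussian concentration bounds its $L_p$ norm by $C(\operatorname{Im}\omega)^{1/2}$. The $L_p$ Poincaré inequality gives the same bound for $m-Em$. Therefore,

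$$\mathsf g^{-1}=H(\theta)-\omega+\Xi,\qquad\big\|\,\|\Xi\|\,\big\|_{L_{16}}\le C\Delta^{1/2}.$$

The event $\mathcal A=\{\|\Xi\|>\Delta/2\}$ has probability at most $C\Delta^{-8}$. Outside it, $\|\mathsf g\|\le2/\Delta$. Since $\operatorname{Im}\mathsf g=\mathsf g(2I+\operatorname{Im}F)\mathsf g^*$,

$$\Pi(u)\le4\Delta^{-2}(4+\operatorname{tr}\operatorname{Im}F)+1_{\mathcal A}.$$

Given $G$, $\operatorname{tr}\operatorname{Im}F$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1/2]$ and sum to at most $2\operatorname{Im}m$. Hence

$$E\exp[(\operatorname{tr}\operatorname{Im}F-4\operatorname{Im}m)/2]\le1.$$

Eigenvalue interlacing gives $|R(u)-2\operatorname{Im}m|\le C$. Define

$$\Theta(u)=1+(\operatorname{tr}\operatorname{Im}F-4\operatorname{Im}m)_++\Delta^21_{\mathcal A}.$$

Then $\|\Theta\|_{L_4}\le C$ and $\Pi\le C\Delta^{-2}(R+\Theta)$. This proves the first two parts of (A.6). It also gives

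$$\|\Pi(u)\|_{L_2}\le C\Delta^{-2}\operatorname{Im}\omega\le C\sum_\pm\operatorname{Im}(\pm\theta-\omega)^{-1}.$$

As a function of $z$, $\omega$ maps the upper half-plane analytically into itself, and $\omega(z)/z\to1$ as $z\to\mathrm i\infty$. Each function $(\pm\theta-\omega)^{-1}$ is therefore the Stieltjes transform of a probability measure. Its imaginary part at $u+2\mathrm i$ is the convolution of that measure with $K$. The sum of this convolution over the integers is bounded, which completes the proof of (A.6).

*Step 5: Decay of the velocity.* Put $p_i=|\delta_i|$. Then $p_i\le E(\pi_i\mid\mathcal X)$ and $\sum_ip_i\le2$. Define

$$K_{ij}=K(x_i-x_j),\qquad R_i=\sum_jK_{ij},\qquad\Pi_i=\sum_jK_{ij}p_j.$$

Let $\Theta_i$ be $E[\Theta(u)\mid\mathcal X]$ evaluated at $u=\lfloor x_i\rfloor$. Shifting the argument of $K$ by at most one changes its value by a bounded factor. Thus (A.6) and the Cauchy-Schwarz inequality imply, with $\alpha=C/v^2$,

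$$p_i/2\le\Pi_i\le\alpha(R_i+\Theta_i),\qquad E\sum_ip_i(\Theta_i+\Theta_i^2)\le C. \tag{A.7}$$

Let $q_i=(p_i-\alpha)_+$. The function $\delta\mapsto(|\delta|-\alpha)_+^2$ is even and convex. Use (A.5), symmetrize in $i$ and $j$, and apply $(x_i-x_j)^{-2}\ge K_{ij}/2$. Pairs with $j=\pm i$ may be included because $p_j=p_i$ for them. The result is

$$\frac d{dt}\sum_iq_i^2\le-\frac14\sum_{i,j}K_{ij}(q_i-q_j)(p_i-p_j)=-\frac12\sum_iq_i(R_ip_i-\Pi_i).$$

By (A.7), $q_i(R_ip_i-\Pi_i)\ge R_iq_i^2-\alpha\Theta_iq_i$ and $R_i\ge q_i/(2\alpha)-\Theta_i$. Also, $\Theta_iq_i^2\le q_i^3/(4\alpha)+\alpha\Theta_i^2q_i$. Therefore,

$$\frac d{dt}\sum_iq_i^2\le-\frac1{8\alpha}\sum_iq_i^3+\frac\alpha2\sum_ip_i(\Theta_i+\Theta_i^2).$$

Because $\sum_iq_i\le2$, we have $\sum_iq_i^3\ge(\sum_iq_i^2)^2/2$. Thus the continuous function $\mathcal Q(t)=E\sum_iq_i^2$ satisfies the integrated form of

$$\mathcal Q'\le-\mathcal Q^2/(16\alpha)+C\alpha\qquad\text{on }[t_0,t_1].$$

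Comparison gives $\mathcal Q(t)\le16\alpha/(t-t_0)+4C^{1/2}\alpha$. Finally, $\sum_ip_i^2\le2\sum_iq_i^2+4\alpha$. Hence $E|\delta(t_1)|^2\le C/v^2$, and (A.4) follows from Jensen's inequality. Q.E.D.

### A.3 From Gaussian Matrices to Random Samples

**Lemma 4:** Fix $\varepsilon\in(0,1)$, and put $\beta=(1-\varepsilon)\lambda_0$ with $\lambda_0\ge1$. There is a Markov kernel, not depending on $\lambda$, that maps $N(\lambda,\beta)$ to within $Ce^{-c\lambda_0}$ of $\mathrm{Poisson}(\lambda)$ in total variation whenever $|\lambda-\lambda_0|\le\varepsilon\lambda_0/4$. The constants depend only on $\varepsilon$.

**Proof:** Define $e_j(y)$ by

$$\sum_{j\ge0}e_j(y)z^j=\exp[y(z-1)-\beta(z-1)^2/2]. \tag{A.8}$$

Then $\sum_je_j(y)=1$. If $Z\sim N(\lambda,\beta)$, then $Ee_j(Z)=e^{-\lambda}\lambda^j/j!$. It remains to correct the negative values of $e_j$.

The coefficient $e_j(y)$ is a positive multiple of the Hermite polynomial $He_j[(y+\beta)/\beta^{1/2}]$. The zeros of $He_j$ are less than $2j^{1/2}$. Thus $e_j(y)\ge0$ for $j\le y+(y-\beta)^2/(4\beta)$. Let $I=\{y:|y-\lambda_0|\le\varepsilon\lambda_0/2\}$. For $y\in I$, this range includes all $j\le(1+\varepsilon^2/24)y$.

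If $1<r\le(y+\beta)/(2\beta)$, the maximum modulus of (A.8) on $|z|=r$ occurs at $z=r$. Cauchy's estimate gives $|e_j(y)|\le r^{-j}e^{y(r-1)}$. Taking $r-1$ to be a small constant shows that the total negative mass is at most $Ce^{-c\lambda_0}$ for $y\in I$. Define the kernel on $I$ by normalizing the positive parts of the $e_j(y)$, and define it arbitrarily elsewhere.

For every real $y$, Cauchy's estimate on $|z|=1$ gives

$$|e_j(y)|\le\exp[(\beta-y)_+^2/(4\beta)]\le\exp[(\lambda-y)^2/(4\beta)].$$

Hence $E[(1+|e_j(Z)|)1(Z\notin I)]\le Ce^{-c\lambda_0}$. Each output probability is therefore within $Ce^{-c\lambda_0}$ of the Poisson probability. Sum over $j\le2\lambda_0$ and apply the Poisson tail bound. Q.E.D.

For a $J\times J$ matrix $D$, put $h_D(x,w)=\psi(w)'D\psi(x)$. With the cosine basis, $\sup|h_D|\le2J\|D\|$. Define the Fejér kernel

$$F_m(x,w)=\sum_{j\le m}[1-(j-1)/m]\psi_j(x)\psi_j(w).$$

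It is nonnegative and integrates to one in each argument. Its maximum is $F_m(0,0)=m$.

**Lemma 5:** Let Assumption 3 hold. Fix $b>0$, $\varepsilon\in(0,1)$, and a strictly positive cosine polynomial $\underline f$. Let $f_n^-\ge\underline f$ be densities. Let $\mathcal L_n$ be linear spaces of matrices such that

$$\int h_D=0,\qquad\int h_D^2/\underline f\le\|D\|_F^2/b\qquad(D\in\mathcal L_n). \tag{A.9}$$

Suppose that $D\in\mathcal L_n$ is observed with isotropic Gaussian noise of variance $\tau^2=(1-\varepsilon)b/n$. Then a randomization of this observation is within $o(1)$ in total variation of a sample of size $n$ from $f_n^-+h_D$. This holds uniformly over $J\|D\|\le\delta_n$ for any $\delta_n\to0$.

**Proof:** Choose a small $\varepsilon'>0$ and a large integer $L$. Put $n'=(1+\varepsilon')n$, $m=LJ$, and $z_l=(l-\frac12)/m$ for $l\le m$.

Let $u$ be a cosine polynomial of degree less than $m$ in each variable. Obtain $\tilde u$ by dividing its $(j,k)$ coefficient by $[1-(j-1)/m][1-(k-1)/m]$. Discrete orthogonality of the cosines gives

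$$u(x,w)=m^{-2}\sum_{l,l'}\tilde u(z_l,z_{l'})F_m(x,z_l)F_m(w,z_{l'}).$$

Apply this to $u=\underline f+h_D$. Define $\lambda_{ll'}=n'm^{-2}\tilde u(z_l,z_{l'})$, and let $\lambda^0_{ll'}$ be its value at $D=0$. For large $L$, $\lambda^0_{ll'}\asymp n/m^2$, and $\lambda_{ll'}/\lambda^0_{ll'}\to1$ uniformly.

A Poisson process with intensity $n'u$ is obtained by drawing independent $\mathrm{Poisson}(\lambda_{ll'})$ counts and scattering the points with the Fejér kernels. By Lemma 4, the counts can be generated from independent $N[\lambda_{ll'},(1-\varepsilon')\lambda^0_{ll'}]$ variables. The total error is at most $Cm^2e^{-cn/m^2}\to0$.

By Bernstein's inequality for trigonometric polynomials, the step function with values $\tilde h_D(z_l,z_{l'})$ is within $C\|D\|_F/L$ of $h_D$ in $L_2$. The corresponding step function for $\underline f$ is uniformly within $C/L$ of $\underline f$. Thus the information of the normal variables satisfies

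$$\sum_{l,l'}\frac{(\lambda_{ll'}-\lambda^0_{ll'})^2}{(1-\varepsilon')\lambda^0_{ll'}}\le\frac{n'(1+C/L)}{(1-\varepsilon')b}\|D\|_F^2\le\frac{\|D\|_F^2}{\tau^2}$$

if $\varepsilon'$ is small and $L$ is large. A linear Gaussian shift experiment is a randomization of any other with a larger information matrix. The normal variables can therefore be generated from the given observation.

Finally, superpose an independent Poisson process with intensity $n'(f_n^--\underline f)$. The total number of points is $\mathrm{Poisson}(n')$, so it exceeds $n$ with probability approaching 1. Retain $n$ of the points at random. Q.E.D.

### A.4 Proofs of the Remaining Results

We use the inequalities of Bretagnolle-Huber and Pinsker. If two distributions have divergence at most $\mathcal K$, the error probabilities of any test between them sum to at least

$$\max\{\tfrac12e^{-\mathcal K},\ 1-(\mathcal K/2)^{1/2}\}. \tag{A.10}$$

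**Proof of Theorem 3.3:** Choose $b'<b$ and $\varepsilon>0$ so that $\liminf(1-\varepsilon)b'[\varphi(x_n)-\varepsilon]>1$. Call an index $j$ weak if

$$\sigma_j\le x_n+[J/(\varepsilon n)]^{1/2}.$$

The other indices contribute at most $\varepsilon$ to $\varphi(x_n)$. In particular, $J$ is weak. By hypothesis, $J\sigma_j\to0$ uniformly over weak indices.

Let $D_0$ be the part of the singular value decomposition of $A_J$ with weak indices, and put $f^-=f-h_{D_0}$. Let $\mathcal L_n$ consist of the linear maps from the weak right singular space to the weak left singular space. Because $f$ has uniform marginals, the constant function is a left and right singular function with singular value one. Both weak spaces are orthogonal to it. Therefore, adding $h_D$ preserves the marginals. For large $n$, $f^-\ge b'$, and (A.9) holds with $\underline f=b'$ and with $b'$ in place of $b$.

Give $D\in\mathcal L_n$ independent Haar-distributed left and right singular vectors. Under one prior, its singular values are the weak $\sigma_j$. Under the other, $\sigma_J$ is replaced by $x_n$. For large $n$, the densities $f^-+h_D$ belong to $\mathcal N(\sigma_J)$ and $\mathcal N(x_n)$, respectively.

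Divide the Gaussian observation of Lemma 5 by $\tau$. Its two mixture distributions are those of Lemma 3, with

$$\Phi_s(y)\ge(1-\varepsilon)b'[\varphi(x_n)-\varepsilon].$$

Their divergence is at most $C/\varphi(x_n)$. By Lemma 5, any test based on the sample yields a test between these mixtures with the same average errors up to $o(1)$. Both conclusions follow from (A.10). Q.E.D.

**Proof of Theorem 3.4:** Under $\mathcal H_0$, $\sigma_J=0$. Part (i) follows by applying Theorem 3.1 to $\mathcal H_0$ and Theorem 3.2(i) to an arbitrary sequence in $\mathcal H_1$.

For (ii), choose $\lambda'\in(1/B,\lambda)$ and $b\in(1/\lambda',B)$. The construction places the weak singular functions where the density is nearly $B$.

Choose an integer $N$ and $\gamma\in(0,1)$ so that $f_0=1-\gamma+\gamma F_N$ has maximum $f_0(0,0)\in(b,B)$. Choose a cosine polynomial $\upsilon\ge1/f_0$ with $\upsilon(0,0)<1/b$. Then choose a cosine polynomial $p$, concentrated near zero, such that

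$$\int p^2=1,\qquad\iint\upsilon(x,w)p(x)^2p(w)^2dx\,dw\le1/b.$$

Let $L$ be an integer larger than $N+\deg\upsilon+2\deg p$. Put $k=\lceil\lambda\mu_n\rceil$, and define

$$u_l(x)=2^{1/2}p(x)\cos(\pi Llx),\qquad l=1,\dots,k.$$

These functions are orthonormal and orthogonal to $\psi_1,\dots,\psi_N$. They lie in $\Psi_J$ for large $n$ because $k=o(J)$.

Let $\mathcal L_n$ correspond to the span of the functions $u_l(w)u_{l'}(x)$. For $D\in\mathcal L_n$, we have $h_D=p(x)p(w)T(x,w)$, where all frequencies of $T^2$ are multiples of $L$ and $\int T^2=\|D\|_F^2$. Therefore,

$$\int h_D^2/f_0\le\int\upsilon h_D^2=\Big(\iint\upsilon\,p(x)^2p(w)^2\Big)\int T^2\le\|D\|_F^2/b.$$

Let $\underline f=(1-\varepsilon)f_0$. Then (A.9) holds with $(1-\varepsilon)b$ in place of $b$. Choose $\varepsilon$ so that $(1-\varepsilon)^2b\lambda'>1$.

Let $Q$ be the projection, within $\Psi_J$, onto the orthogonal complement of $\psi_1,\dots,\psi_N,u_1,\dots,u_k$. Put $\eta_n=(Jn)^{-1/4}$ and $f^-=f_0+\eta_nh_Q$. Assumption 3 gives $J\eta_n\to0$ and $J/(n\eta_n^2)\to0$. In particular, $f^-\ge\underline f$ for large $n$.

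Again give $D$ independent Haar singular vectors. Under the alternative, let all $k$ singular values of $D$ equal $[k/(\lambda'n)]^{1/2}$. Under the null, replace one of them by zero. Then $J\|D\|\to0$, so $f^-+h_D$ is a density bounded by $B$ for large $n$.

The alternative densities have $V=\lambda'+o(1)$ and $n\sigma_J^2\ge\mu_n$, so they belong to $\mathcal H_1$. Under the null, a nonzero combination of the $u_l$ is annihilated by $A$, so the densities belong to $\mathcal H_0$. In the rescaled Gaussian experiment, $\Phi_s(0)=(1-\varepsilon)^2b\lambda'>1$. Lemmas 3 and 5 and (A.10) complete the proof. Q.E.D.

**Proof of Corollary 4.1:** If $\bar V$ is bounded and $J\to\infty$, then $J^3/n\to0$. Part (i) therefore follows from Theorem 3.2(ii).

For (ii), additional observations cannot increase the minimax error. If $\bar V>1$, increase $n$ until $1/2\le\bar V\le1$. Thus we may assume that $\bar V\le1$.

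Let $c_0=(c_1+c_2)/2$, and take $f=1+\sum_{j=2}^J\sigma_j\psi_j(x)\psi_j(w)$ with $\sigma_j=c_0\gamma_j$. In the mild case, reset the last $\lceil\eta J\rceil$ values to $c_0\gamma_J$, with $\eta>0$ small enough that $f$ remains in $\mathcal C$. The restriction on $c_2$ keeps $f$ bounded away from $0$ and $B$.

Put $x_n=\sigma_J(1-\kappa\bar V^{1/2})$. Then $Jx_n\to0$. The terms with $\sigma_j=\sigma_J$ show that $\varphi(x_n)\ge c/\kappa^2$ in both cases. For small $\kappa$ and $\delta$, Theorem 3.3 applies, and both of its hypotheses are contained in $\mathcal C$. Their values of $\rho_J$ differ by a factor of at least $1+\kappa\bar V^{1/2}$. An estimator with relative error below $\kappa\bar V^{1/2}/4$ would distinguish them. This proves (ii). Q.E.D.
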